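\documentclass[twocolumn,pre,floatfix]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\ga}{g_{\mathrm{app}}}
\newcommand{\fL}{f_{\mathrm L}}
\newcommand{\kL}{k_{\mathrm L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short derivation, with error bounds, of the two-parameter
response function\\ of perturbed quantum many-body systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the random-matrix theory of Dabelow and Reimann, a perturbation acts
on many-body relaxation through a function $g(t)$, defined by a
non-linear integral equation. They derived an integro-differential
equation for $g$ and approximated $g$ by three exponentials that depend
only on the strength and band width of the perturbation. We obtain both
results from one iteration and one convolution identity. For every
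integrable perturbation profile, the iteration yields the solution and
the integro-differential equation. For a Lorentzian profile, its second
step is the two-parameter formula. That formula is a perfect square,
which leads to explicit error bounds at all couplings. For a fixed
integrable profile that is Lipschitz at the origin, the error vanishes
at weak coupling on the relaxation time scale. At strong coupling it is
controlled during the initial decay only. The bounds depend on the shape
of the profile, and we show that this is unavoidable. The relation
between $g$ and observables is taken from earlier work.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{s1}

How much must be known about a perturbation to predict its effect on the
relaxation of an isolated many-body system? Dabelow and Reimann
\cite{dab21} argued that two numbers usually suffice, a strength and a
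band width. Their starting point is a random-matrix theory \cite{dab20}
in which the perturbation enters through a single function $g(t)$. Their
main results are an integro-differential equation for $g$ and a closed
two-parameter approximation of $g$.

The derivation in Ref.~\cite{dab21} proceeds in the energy domain. It
assumes analyticity and uniqueness, reduces the problem for sums of
Lorentzian profiles to a continued fraction by residue calculus, and
treats convergence, the passage to the time domain, and the weak- and
strong-coupling limits separately. The accuracy of the approximation is
then assessed by asymptotics and numerics.

Here we work in the time domain, where these steps merge. Freezing the
memory kernel gives a linear equation whose solution is bounded by one,
and two such solutions differ by a convolution. Iterating the linear
problem constructs $g$ for any integrable profile. The continued
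fractions are special cases of the iterates. The same convolution
formula compares different profiles, and so bounds the error of the
two-parameter approximation.

The results are stated in Sec.~\ref{s3} and proved in Secs.~\ref{s4} and
\ref{s5}, without using any result of Refs.~\cite{dab21,dab20}. The
Appendix covers a class of profiles of infinite band width. The
approximation was originally stated without an error estimate, and it
cannot be accurate for all profiles, couplings, and times. We record its
limits in Sec.~\ref{s54}. Earlier work, including the origin of the
iteration, is discussed in Sec.~\ref{s6}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting the stage}
\label{s2}

Let $H=H_0+\lambda V$ with $\lambda>0$. In the eigenbasis of $H_0$,
whose mean level spacing is $\varepsilon$, the elements of $V$ are
modeled as independent (up to Hermiticity), centered random variables.
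Their variance $\sigma^2(x)$ depends on the energy difference $x$ of the
two levels. The prediction of Ref.~\cite{dab20} for an observable $A$ is
\begin{equation}
\langle A\rangle_{\rho(t)}=\langle A\rangle_{\bar\rho}
+|g(t)|^2\bigl\{\langle A\rangle_{\rho_0(t)}
-\langle A\rangle_{\bar\rho}\bigr\},
\label{relax}
\end{equation}
where $\rho(t)$ and $\rho_0(t)$ are the perturbed and unperturbed states
and $\bar\rho$ is the time average of $\rho(t)$. With the
\emph{perturbation profile} $f(x):=\lambda^2\sigma^2(x)/\varepsilon$,
the function $g$ is defined by
\begin{gather}
g(t):=\frac1\pi\lim_{\eta\downarrow0}\int dE\,e^{iEt}\,
\im G(E-i\eta),
\label{gdef}\\
G(z)\Bigl[z-\int dx\,G(z-x)f(x)\Bigr]=1 .
\label{dyson}
\end{gather}
As in Ref.~\cite{dab21}, the task is to solve Eqs.~\eqref{gdef} and
\eqref{dyson}. Equation \eqref{relax} is the motivation. It is neither
proved nor used below.

We assume that $f$ is even, non-negative, integrable, and continuous at
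$0$, with $f(0)>0$. Its Fourier transform
\begin{equation}
k(t):=\int dx\,e^{ixt}f(x)
\label{k}
\end{equation}
is real and even, and $|k|\le v^2:=k(0)$. The two parameters of the
perturbation are the golden-rule rate and the band width,
\begin{equation}
\Gamma:=2\pi f(0),\qquad
\Delta_v:=\frac1{f(0)}\int_0^\infty dx\,f(x).
\end{equation}
We abbreviate
\begin{equation}
r:=\frac\Gamma2,\quad a:=\frac{2\Delta_v}\pi,\quad
\beta:=\frac ra,\quad\text{so that}\quad v^2=ar .
\end{equation}
For fixed $\sigma^2$ and $\varepsilon$, the rate $a$ is independent of
$\lambda$, and $\beta=(\lambda/\lambda_c)^2$ with the crossover coupling
$\lambda_c$ of Ref.~\cite{dab21}. The Lorentzian with the same $\Gamma$
and $\Delta_v$ as $f$, and its Fourier transform, are
\begin{equation}
\fL(x):=\frac{f(0)}{1+x^2/a^2},\qquad \kL(t)=v^2e^{-a|t|}.
\end{equation}

Unless stated otherwise, $t\ge0$. We write $\hat h(s):=\int_0^\infty
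dt\,e^{-st}h(t)$ for the Laplace transform, and
\begin{align}
(h_1*h_2)(t)&:=\int_0^t d\tau\,h_1(t-\tau)h_2(\tau),\\
(Ih)(t)&:=\int_0^t d\tau\,(t-\tau)h(\tau).
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{s3}

The two-parameter approximation of Ref.~\cite{dab21} is
\begin{equation}
\ga(t):=\frac{(\gamma_+-r)e^{-\gamma_-t}-\Gamma e^{-at}
+(\gamma_--r)e^{-\gamma_+t}}{2(a-\Gamma)},
\label{gapp}
\end{equation}
with $\gamma_\pm:=a\pm w$ and $w:=\sqrt{a^2-2v^2}$. At $w=0$ it is
defined by continuity. The deviation of $f$ from $\fL$ will be measured
by
\begin{equation}
D:=k-\kL,\qquad \phi(t):=\int_0^t d\tau\,D(\tau).
\end{equation}
We also put $\ell:=\min\{v,\int_0^\infty dt\,|k(t)|\}$.

\medskip\noindent
\textbf{Theorem.} Let $f$ be as in Sec.~\ref{s2}.

(a) Equation \eqref{dyson} has exactly one solution that is analytic for
$\im z<0$ and tends to zero, uniformly in $\re z$, as $\im z\to-\infty$.
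The corresponding $g$ is real and even, obeys $|g|\le1$, and is the only
continuously differentiable solution of
\begin{equation}
\dot g(t)=-\int_0^t d\tau\,g(t-\tau)\,g(\tau)\,k(\tau),\quad g(0)=1 .
\label{volterra}
\end{equation}

(b) Define $g_0:=1$ and $\dot g_M=-(kg_{M-1})*g_M$ with $g_M(0)=1$. Then
\begin{equation}
|g(t)-g_M(t)|\le\frac{(vt)^{2M+2}}{(2M+2)!}.
\label{rate}
\end{equation}
If $f(x)=\sum_{n=1}^Nf_n/(1+x^2/a_n^2)$ with real $f_n$ and $a_n>0$,
the $\hat g_M$ are the continued fractions given by $\hat g_0=1/s$ and
\begin{equation}
\hat g_M(s)=\frac1{s+\sum_n\pi a_nf_n\,\hat g_{M-1}(s+a_n)},
\label{cf}
\end{equation}
and they converge to $\hat g(s)=-iG(-is)$ for $\re s>0$. If $f=\fL$,
then $g_2=\ga$.

(c) For every $f$, $\lambda$, and $t$, the error
$\delta(t):=|g(t)-\ga(t)|$ satisfies both
\begin{equation}
\delta(t)\le\frac{(vt)^6}{720}
+\int_0^t d\tau\,\frac{\sinh v(t-\tau)}v\,|D(\tau)|
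\label{short}
\end{equation}
and
\begin{multline}
\delta(t)\le\Bigl(1+\frac\beta2\Bigr)\biggl[\frac{\beta^2}8
+\frac1a\int_0^\infty d\tau\,e^{-a\tau}|D(\tau)|\\
+\Bigl(1+\frac{2\ell}r\Bigr)\int_0^t d\tau\,|\phi(\tau)|\biggr].
\label{long}
\end{multline}
\medskip

For a Lorentzian profile, $D=\phi=0$. The error is then below $0.009$ at
all times if $\lambda\le\lambda_c/2$. At any coupling it is below
$0.016$ for $vt\le1.5$ and below $0.09$ for $vt\le2$. For comparison,
the strong-coupling limit of $g$ first vanishes at $vt\approx1.92$.

For other profiles, the following statements express the universality of
$g$.

\medskip\noindent
\textbf{Corollary.} Fix $\sigma^2$, $\varepsilon$, and $T>0$.

(i) If $\int_0^\infty dt\,t\,|k(t)|<\infty$, then as $\lambda\to0$,
\begin{equation}
g(t)=\ga(t)+O(\lambda^2)=e^{-\Gamma t/2}+O(\lambda^2)
\label{weak}
\end{equation}
uniformly for all $t\ge0$.

(ii) If $|f(x)-f(0)|\le C|x|$ for some $C$ and all $x$, then
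Eq.~\eqref{weak} holds with $o(1)$ in place of $O(\lambda^2)$, uniformly
for $\Gamma t\le T$.

(iii) As $\lambda\to\infty$, uniformly for $vt\le T$,
\begin{equation}
g(t)=\frac{J_1(2vt)}{vt}+o(1),\quad
\delta(t)\le\frac{(vt)^6}{720}+o(1),
\end{equation}
where $J_1$ is the Bessel function.

(iv) At fixed $\lambda$, both $g$ and $\ga$ equal $1-v^2t^2/2+o(t^2)$
as $t\to0$.
\medskip

Case (i) includes all finite sums of Lorentzians. Case (ii) includes
also the exponential, step, and two-step profiles examined numerically
in Ref.~\cite{dab21}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical approximations}
\label{s4}

\subsection{The linear problem}
\label{s41}

We call $u$ an \emph{amplitude} if $u(t)=\int\mu(dE)\,e^{iEt}$ for a
probability measure $\mu$. Then $|u|\le1$, $u(-t)=\overline{u(t)}$, and
\begin{equation}
\hat u(s)=\int\frac{\mu(dE)}{s-iE}
\label{stieltjes}
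\end{equation}
has positive real part for $\re s>0$. A \emph{kernel} is a non-negative
multiple of an amplitude. Since $k$ is a kernel and products of
amplitudes are amplitudes, $ku$ is a kernel for every amplitude $u$.

We use two textbook theorems. By Herglotz's theorem \cite{akh65}, a
function $F$ that is analytic with $\re F\ge0$ for $\re s>0$, and obeys
$sF(s)\to1$ as $s\to+\infty$, is of the form \eqref{stieltjes}. By
L\'evy's theorem \cite{fel71}, a locally uniform limit of amplitudes is
an amplitude.

\medskip\noindent
\textbf{Lemma.} For every kernel $m$ there is an amplitude $u=S[m]$ with
$\hat u=1/(s+\hat m)$. It solves $\dot u=-m*u$ with $u(0)=1$, and it is
real if $m$ is real. For any two kernels,
\begin{gather}
S[m]-S[m']=S[m]*S[m']*(m'-m),
\label{identity}\\
\bigl|S[m]-S[m']\bigr|\le I|m-m'| .
\label{lip}
\end{gather}

\noindent\emph{Proof.}
We have $\re\hat m\ge0$, and $\hat m\to0$ as $s\to+\infty$. Hence
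Herglotz's theorem applies to $1/(s+\hat m)$ and provides $u$. The
relations
\[
\hat u=\frac1s-\frac{\hat m\hat u}s,\qquad
\hat u-\hat u'=\hat u\,\hat u'\,(\hat m'-\hat m),
\]
with $u':=S[m']$, are the Laplace transforms of $u=1-1*m*u$ and of
Eq.~\eqref{identity}. If $m$ is real, then $\hat u$ is real for $s>0$,
so $u$ is real. Finally, $|(u*u')(t)|\le t$ gives Eq.~\eqref{lip}.
\hfill$\square$

\subsection{General profiles}
\label{s42}

The iterates of part (b) are the real amplitudes $g_M=S[kg_{M-1}]$,
where $g_{-1}:=0$. By Eq.~\eqref{lip},
\[
|g_{M+n}-g_M|\le v^2I|g_{M+n-1}-g_{M-1}|
\]
for $M,n\ge0$. Starting from $|g_{n-1}-g_{-1}|\le1$, induction on $M$
gives
\[
|g_{M+n}-g_M|\le\frac{(vt)^{2M+2}}{(2M+2)!}.
\]
So the $g_M$ converge locally uniformly to a real, even amplitude $g$,
which obeys Eq.~\eqref{rate}. By Eq.~\eqref{lip} we may pass to the
limit in the iteration:
\begin{equation}
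g=S[kg].
\label{fixed}
\end{equation}

In the time domain, Eq.~\eqref{fixed} is Eq.~\eqref{volterra}. Its
Laplace transform, with Eq.~\eqref{k} inserted, is
\begin{equation}
\hat g(s)\Bigl[s+\int dx\,f(x)\,\hat g(s-ix)\Bigr]=1 .
\label{laplace}
\end{equation}
This is Eq.~\eqref{dyson} for
\[
G(z):=i\hat g(iz)=\int\frac{\mu(dE)}{z-E},
\]
where $\mu$ is the measure of $g$. The function $G$ is analytic for
$\im z<0$, and $|G(z)|\le1/|\im z|$. Moreover, $\im G(E-i\eta)/\pi$ is
$\mu$ smoothed by a Lorentzian of half width $\eta$. Its Fourier
transform is $e^{-\eta|t|}g(t)$, so Eq.~\eqref{gdef} returns $g$.

It remains to check uniqueness. Two solutions $G$ and $G'$ of
Eq.~\eqref{dyson} satisfy
\[
(G-G')(z)=G(z)G'(z)\int dx\,f(x)\,(G-G')(z-x).
\]
On a lower half-plane where $|G|,|G'|\le1/(2v)$, the supremum of
$|G-G'|$ is thus at most a quarter of itself. Hence $G=G'$ there, and
everywhere by analyticity. Likewise, two solutions of
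Eq.~\eqref{volterra} that are bounded by $B$ on $[0,T]$ obey
$|g-g'|\le2Bv^2I|g-g'|$ there. Iterating this inequality gives $g=g'$.
This proves part (a).

\subsection{Lorentzian profiles}
\label{s43}

For a sum of Lorentzians, $k(t)=\sum_n\pi a_nf_ne^{-a_nt}$.
Multiplication by an exponential shifts the Laplace variable, so
$g_M=S[kg_{M-1}]$ is exactly Eq.~\eqref{cf}. Since $g_M\to g$ and
$|g_M|\le1$, dominated convergence gives $\hat g_M\to\hat g$.

Now denote the first two iterates for $\fL$ by
\[
u_1:=S[\kL],\qquad u_2:=S[\kL u_1].
\]
With $y:=s+a$, Eq.~\eqref{cf} gives
\begin{equation}
\hat u_2(s)=\cfrac1{s+\cfrac{v^2}{s+a+\cfrac{v^2}{s+2a}}}
=\frac{y(y+a)+v^2}{y(y^2-w^2)} .
\label{u2hat}
\end{equation}
Therefore
\begin{align}
e^{at}u_2(t)&=\cosh wt+\frac aw\sinh wt+\frac{v^2}{w^2}(\cosh wt-1)
\nonumber\\
&=\Bigl(\cosh\frac{wt}2+\frac aw\sinh\frac{wt}2\Bigr)^2,
\label{square}
\end{align}
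where the second line uses $a^2-w^2=2v^2$. Since $a-\Gamma=w^2/a$, the
first line is Eq.~\eqref{gapp} multiplied by $e^{at}$. Thus $u_2=\ga$,
which completes part (b).

The expression being squared in Eq.~\eqref{square} is real, whether $w$
is real or imaginary. Hence $\ga\ge0$, and Eq.~\eqref{u2hat} at
$s\downarrow0$ yields
\begin{equation}
\int_0^\infty dt\,|\ga(t)|=\frac{2a^2+v^2}{2av^2}=\frac{1+\beta/2}r .
\label{L1}
\end{equation}
This is what makes a long-time error bound possible.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universality properties of $g(t)$}
\label{s5}

\subsection{Short times}
\label{s51}

Let $g'=S[k'g']$ belong to a second real kernel $k'$. (The construction
of the fixed point in Sec.~\ref{s42} works for any real kernel.) Since
$kg-k'g'=k(g-g')+(k-k')g'$, Eq.~\eqref{lip} gives
\[
|g-g'|\le I|k-k'|+v^2I|g-g'| .
\]
The operator $I^{n+1}$ is convolution with $t^{2n+1}/(2n+1)!$, so
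iteration yields
\begin{equation}
|g(t)-g'(t)|\le\int_0^t d\tau\,\frac{\sinh v(t-\tau)}v\,
|k(\tau)-k'(\tau)| .
\label{stab}
\end{equation}
Take $k'=\kL$. Then $|g'-\ga|\le(vt)^6/720$ by part (b), and
Eq.~\eqref{short} follows.

\subsection{Long times}
\label{s52}

We apply Eq.~\eqref{identity} to $\ga=S[\kL u_1]$ and $g=S[kg]$:
\begin{gather}
\ga-g=\ga*(R_1+R_2),
\label{split}\\
R_1:=g*[\kL(g-u_1)],\qquad R_2:=g*(Dg).
\nonumber
\end{gather}

To bound $R_1$, write $kg-\kL=Dg+\kL(g-1)$. By Eq.~\eqref{rate},
$|g-1|\le v^2t^2/2$, so Eq.~\eqref{lip} gives
\[
|g-u_1|\le I\bigl[\,|D|+\tfrac12v^4t^2e^{-at}\bigr].
\]
The Laplace transform of $Ih$ is $\hat h/s^2$, and $v^2/a^2=\beta$.
Hence
\begin{align}
|R_1(t)|&\le v^2\int_0^\infty d\tau\,e^{-a\tau}|g(\tau)-u_1(\tau)|
\nonumber\\
&\le\beta\Bigl[\int_0^\infty d\tau\,e^{-a\tau}|D(\tau)|
+\frac{v^4}{8a^3}\Bigr].
\end{align}
Multiplication by Eq.~\eqref{L1} gives the first two terms of
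Eq.~\eqref{long}.

To bound $R_2$, we first note that $|\dot g|\le\ell$. Indeed,
Eq.~\eqref{volterra} gives $|\dot g|\le\int_0^\infty dt\,|k|$, and the
Cauchy--Schwarz inequality gives
\begin{align*}
|g(t+\tau)-g(t)|^2&\le\int\mu(dE)\,|e^{iE\tau}-1|^2\\
&=2[1-g(\tau)]\le v^2\tau^2 .
\end{align*}
Now integrate by parts:
\[
R_2(t)=\phi(t)g(t)-\int_0^t d\tau\,\phi(\tau)\,
\partial_\tau[g(\tau)g(t-\tau)].
\]
With $\Phi(t):=\int_0^t d\tau\,|\phi(\tau)|$, this shows
$|R_2|\le|\phi|+2\ell\Phi$. We use $|\ga|\le1$ on the first summand, and
Eq.~\eqref{L1} and the monotonicity of $\Phi$ on the second:
\begin{equation}
|(\ga*R_2)(t)|\le\Bigl[1+\frac{2\ell}r\Bigl(1+\frac\beta2\Bigr)\Bigr]
\Phi(t).
\end{equation}
This is at most the last term of Eq.~\eqref{long}. The Theorem is
proved.

\subsection{Weak and strong coupling}
\label{s53}

We turn to the Corollary. The quantities $r$, $v^2$, $\beta$, $k$, $D$,
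and $\phi$ are all proportional to $\lambda^2$. As $\lambda\to0$, we
have $\gamma_-=r[1+O(\beta)]$, and the three coefficients in
Eq.~\eqref{gapp} are $1+O(\beta)$, $O(\beta)$, and $O(\beta)$. Thus
$\ga=e^{-rt}+O(\lambda^2)$ uniformly in $t$. The first two terms of
Eq.~\eqref{long} are $O(\lambda^2)$, so for (i) and (ii) only the last
term needs attention.

In case (i), Fourier inversion gives
\[
\int_0^\infty dt\,D(t)=\pi[f(0)-\fL(0)]=0 .
\]
Hence $\phi(t)=-\int_t^\infty d\tau\,D(\tau)$, and
$\Phi\le\int_0^\infty dt\,t|D|=O(\lambda^2)$. Since $\ell/r=O(1)$, the
claim follows.

In case (ii), we write
\[
\phi(t)=\int dx\,\frac{f(x)-\fL(x)}x\,\sin xt .
\]
The quotient is bounded and integrable, hence square integrable. By
Plancherel's theorem, so is $\phi$. The Cauchy--Schwarz inequality,
applied to the tail of $\phi$, then gives $\Phi(t)=\lambda^2o(\sqrt t)$
as $t\to\infty$. Thus $\Phi(T/\Gamma)=o(\lambda)$, while
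$\ell/r\le v/r=O(1/\lambda)$.

For (iii), note that $k/v^2$ and $\kL/v^2$ are continuous, independent
of $\lambda$, and equal to $1$ at $t=0$. Both therefore tend to $1$
uniformly on the shrinking interval $[0,T/v]$. For $k'=\kL$ and for
$k'\equiv v^2$, the right side of Eq.~\eqref{stab} is then
$(\cosh T-1)\,o(1)$. The first choice gives the bound on $\delta$. For
the second, $\hat g'(s+v^2\hat g')=1$, so
$\hat g'=(\sqrt{s^2+4v^2}-s)/(2v^2)$. This is the Laplace transform of
$J_1(2vt)/(vt)$.

Finally, $\dot g(t)/t\to-v^2$ by Eq.~\eqref{volterra}. The same holds
for $\ga$, because $\dot u_2=-(\kL u_1)*u_2$. This proves (iv).

\subsection{Limits of the approximation}
\label{s54}

At intermediate coupling, Eqs.~\eqref{short} and \eqref{long} remain
valid, but their size depends on the profile. The close agreement found
in Ref.~\cite{dab21} for particular non-Lorentzian profiles near
$\lambda_c$ remains a numerical observation. Three further restrictions
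are inherent in the problem.

First, some dependence on the shape is unavoidable, even for small
$\beta$. Lower a fixed Lorentzian smoothly inside $|x|<\epsilon$, so
that $f(0)\to0$ as $\epsilon\to0$. By Eq.~\eqref{stab}, $g$ tends to the
non-constant solution for that Lorentzian. But $r\to0$ and $\beta\to0$,
and $|1-\ga|\le I\kL\le rt$ shows that $\ga\to1$.

Second, at strong coupling $\ga$ describes only the initial decay. By
Eq.~\eqref{square}, it tends to $\cos^2(vt/\sqrt2)$ at fixed $vt$, which
revives while the Bessel function decays. Deviations in this regime were
already noted in Ref.~\cite{dab21}.

Third, the late-time law $g\sim e^{-\Gamma t/2}$, obtained from an
ansatz in Sec.~V\,B of Ref.~\cite{dab21}, is not exact at finite
coupling. Let $f=\fL$ and $\beta<1$, and suppose that $e^{rt}g(t)$ had a
non-zero limit. The identity $\hat g(s)[s+v^2\hat g(s+a)]=1$ would
extend to $s>-r$, with $|\hat g(s)|\to\infty$ as $s\downarrow-r$. This
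forces $\hat g(a-r)=1/a$. The same identity at $s=a-r$ then gives
$\hat g(2a-r)=1/a$, contradicting $|\hat g(s)|\le1/s$. The
weak-coupling statements (i) and (ii) take the place of this law.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with related previous works}
\label{s6}

Equation \eqref{gapp}, the continued fractions \eqref{cf}, and
Eq.~\eqref{volterra} in the present context are due to Dabelow and
Reimann \cite{dab21}. The exponential and Bessel limits were obtained by
formal arguments in Refs.~\cite{dab20,dab20a}. Forms of
Eq.~\eqref{dyson} go back to Wigner \cite{wig57} and Fyodorov
\emph{et al.}\ \cite{fyo96}.

Equation \eqref{volterra} is also Kraichnan's equation for a randomly
modulated oscillator \cite{kra61}, which Frisch and Bourret \cite{fri70}
connected with large random matrices. Guionnet and Mazza \cite{gui05}
analyzed its counterpart with the opposite sign by means of non-crossing
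pairings and Laplace transforms. For an exponential kernel they solved
the recursion corresponding to Eq.~\eqref{cf} by a ratio of Bessel
functions. Their solutions grow, so the bound $|g|\le1$, on which our
estimates rest, is not available there.

The idea of iterating a linear memory equation while preserving
positivity is not ours. It underlies the existence proofs of Haussmann
\cite{hau90} and of G\"otze and Sj\"ogren \cite{goe95} for mode-coupling
equations. Helton, Rashidi Far, and Speicher \cite{hel07} use a related
iteration for operator-valued equations of the type \eqref{dyson}.
Equation \eqref{identity} is the second resolvent identity, written in
the time domain. The square root of $\ga$ in Eq.~\eqref{square} is the
Anderson--Kubo relaxation function for two-state frequency noise
\cite{and54,kub54}.

Our contribution is to recognize the approximations of
Ref.~\cite{dab21} as steps of this iteration, and to obtain their errors
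from the same identity. One lemma then replaces the residue calculus,
the convergence criterion for continued fractions, the pole expansion
for $N$ Lorentzians, and the approximation of general profiles by such
sums. To our knowledge, the use of the square \eqref{square} and the
bounds \eqref{short} and \eqref{long} are new.

The validity of Eq.~\eqref{relax} is a separate question. Erd\H os,
Henheik, Reker, and Riabov \cite{erd23} proved a version of it for
Wigner perturbations in the weak-coupling limit. At intermediate times
they need a regularity condition on the observable or the state.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{s7}

For an integrable profile, $g$ is the fixed point of $u\mapsto S[ku]$.
The two-parameter formula is the second iterate of this map for the
Lorentzian with the same strength and band width. Since that iterate is
non-negative and has a known integral, the identity \eqref{identity}
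bounds its error. Wherever Eq.~\eqref{relax} applies to a bounded
observable, replacing $g$ by $\ga$ changes the prediction by at most
$4\|A\|\,\delta(t)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Infinite band width}
\label{app}

Reference \cite{dab21} also admits $\Delta_v=\infty$, where
Eq.~\eqref{gapp} reduces to $e^{-rt}$. Our argument extends to all
profiles of the form
\begin{equation}
f(x)=\frac1\pi\int_{[0,\infty)}K(d\tau)\,\cos x\tau\ \ge0,
\end{equation}
where $K$ is a real measure with finite total variation $\|K\|$ and
total mass $r=\pi f(0)>0$. Examples are the flat profile, for which $K$
is a point mass at $0$, and $f\propto(1+x^2)^{-\nu}$ with $\nu>0$. The
integral in Eq.~\eqref{dyson} is now defined with a cutoff
$e^{-\epsilon x^2}$ and $\epsilon\downarrow0$.

We show that Eq.~\eqref{dyson} has exactly one solution of the form
$G(z)=i\hat g(iz)$ with $g$ an amplitude. This $g$ is real, solves
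Eq.~\eqref{volterra} almost everywhere with $K(d\tau)$ in place of
$k(\tau)\,d\tau$, and obeys
\begin{equation}
|g(t)-e^{-rt}|\le\Bigl(1+\frac{2\|K\|}r\Bigr)\int|K|(d\tau)\,\tau .
\label{inf}
\end{equation}
The right side vanishes for the flat profile. It is $O(\lambda^2)$
whenever it is finite.

For an amplitude $u$, let $m$ be the measure $u(\tau)K(d\tau)$. Then
\begin{equation}
\hat m(s)=\lim_{\epsilon\downarrow0}\int dx\,f(x)\,
e^{-\epsilon x^2}\,\hat u(s-ix).
\label{cutoff}
\end{equation}
To see this, replace $\hat u(s-ix)$ by its even part in $x$, which is
half the Fourier transform of $\psi(t):=e^{-s|t|}u(|t|)$. The integral
becomes the $K$-integral of a Gaussian smoothing of $\psi$. This
smoothing converges boundedly to $\psi$, which proves
Eq.~\eqref{cutoff}.

It follows that $\re\hat m\ge0$, and clearly $|\hat m|\le\|K\|$. So the
proof of the Lemma applies to $m$, with $\dot u=-m*u$ holding almost
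everywhere, and gives
\[
\bigl|S[uK]-S[u'K]\bigr|(t)\le\int_{[0,t]}|K|(d\tau)\,(t-\tau)\,
|u-u'|(\tau).
\]
In the norm $\sup_te^{-\|K\|t}|u(t)|$, the map $u\mapsto S[uK]$ is thus
a contraction with constant $1/e$. The amplitudes are complete in this
norm by L\'evy's theorem. Hence there is a unique fixed point $g$, and
it is real because the iterates of $1$ are real. By Eq.~\eqref{cutoff},
the fixed-point equation is equivalent to Eq.~\eqref{dyson}.

Finally, $e^{-rt}$ belongs to the point mass $r$ at $0$. So
Eq.~\eqref{identity} gives $e^{-rt}-g=e^{-rt}*R$ with
\begin{multline*}
R(t)=\int_{[0,t]}K(d\tau)\,[g(\tau)g(t-\tau)-g(t)]\\
-g(t)\,K\bigl((t,\infty)\bigr).
\end{multline*}
Since $g$ has Lipschitz constant at most $\|K\|$, the square bracket is
at most $2\|K\|\tau$ in modulus. We use $\int_0^\infty dt\,e^{-rt}=1/r$
on the first term of $R$ and $e^{-rt}\le1$ on the second. This gives
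Eq.~\eqref{inf}.

An infinite band width alone does not make $g$ exponential. Adding a
constant $c>0$ to $f$ makes $\Delta_v$ infinite, but merely multiplies
$g$ by $e^{-\pi ct}$, as substitution into the fixed-point equation
shows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
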